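# Circuit Polynomials Can Require Exponentially Many Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegativity of a polynomial can be certified by a sum of squares (SOS), or by a sum of arithmetic-geometric-mean inequalities (a SAGE certificate). Murray, Chandrasekaran and Wierman showed that a SAGE polynomial with $m$ terms needs at most $m$ summands, whatever its degree. We determine how badly this can fail for sums of squares of real polynomials, with no restriction on the polynomials being squared. First, we construct explicit circuit polynomials with $O(k)$ terms, $O(k)$ variables and degree $O(k)$ that are SOS but need at least $2^k$ squares. Each is certified by a single AM/GM inequality, and the dependence on the degree is optimal up to the constant in the exponent. Second, among polynomials that are both SAGE and SOS, with at most $m$ terms and degree at most $2d$, the worst-case number of squares is $\binom{m+d}{d}^{\Theta(1)}$ for $m,d\ge 100$. It is already unbounded for 28 terms in five variables. These lower bounds concern decompositions without denominators.

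**Keywords:** agiforms, circuit polynomials, mediated sets, Pythagoras number, SAGE, sparse polynomials, sums of squares

## 1 Introduction

A certificate of nonnegativity is useful only if it is small enough to write down. For a sparse polynomial, one hopes for a certificate whose size is governed by the number of terms. The SAGE certificates of Chandrasekaran and Shah [4] meet this standard. Murray, Chandrasekaran and Wierman [15, §5] proved that an $m$-term SAGE polynomial is a cancellation-free sum of at most $m$ polynomials, each nonnegative by one AM/GM inequality. The decomposition is found by a relative entropy program of size $O(m^2)$.

Section 5.5 of [15] contrasts this with SOS certificates. It observes that the SOS formulations reviewed there grow exponentially with the degree, and it exhibits a four-term polynomial whose decomposition into binomial squares needs an extra monomial. This leaves open how large the advantage of SAGE really is. A polynomial that has both kinds of certificate might always have a short SOS decomposition in a well-chosen basis.

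The basis-independent measure of size is the *length*
$$\operatorname{len} f=\min\{r: f=h_1^2+\dots+h_r^2,\ h_j\in\mathbb R[x]\}.$$
Suppose $f=\sum_i L_i^\intercal P_iL_i$, where the $L_i$ are arbitrary polynomial maps and the $P_i$ are positive semidefinite. Then $\sum_i\operatorname{rank}P_i\ge\operatorname{len}f$. A lower bound on length therefore applies to every formulation reviewed in [15, §5.5], including the scaled diagonally dominant certificates of [1]. It also applies to low-rank factorizations and to non-monomial bases.

There is reason to expect small length for AM/GM polynomials. Reznick [19] proved that a Hurwitz form $\sum_{i=1}^n a_ix_i^{2d}-2d\,x^a$, where $a\in\mathbb N^n$ and $\sum_i a_i=2d$, is a sum of at most $3n-4$ squares, for every $d$. We show that this behavior does not extend to other Newton simplices.

### 1.1 Our contributions

Section 2 collects background and elementary upper bounds.

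Section 3 concerns a single AM/GM inequality. Theorem 4 gives SOS circuit polynomials whose degree and number of terms are $O(k)$ and whose length is at least $2^k$. Consequently the largest length of an SOS circuit polynomial of degree at most $2d$ is $2^{\Theta(d)}$. The main tool is Proposition 5, which embeds a polytope defined by local inequalities in a lattice simplex of linear size.

Section 4 concerns general SAGE polynomials. Theorem 6 determines the worst-case length, given the number of terms and the degree, up to a constant factor in the exponent. When the degree or the number of variables is fixed, it determines the exponent up to an additive constant.

Section 5 shows that denominators remove the obstruction of Theorem 4, and states a question that we have not resolved.

### 1.2 Related work

#### 1.2.1 The number of squares

Choi, Dai, Lam and Reznick [5] proved that length is unbounded on $\mathbb R[x,y]$. Choi, Lam and Reznick [6] bounded the largest length for a given degree and number of variables; see [3, 21] for refinements. The lower bounds in these works come from dimension counts, prescribed zeros, or recursions in which the number of terms grows with the length. Explicit biquadratic forms with length quadratic in the number of variables appear in [10]; see also [7]. We know of no earlier family whose length is superpolynomial in its number of terms.

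The size lower bounds of Lauria and Nordström [13] count monomials in SOS refutations. Such counts do not bound length, since one square may contain many monomials. Devanur, Lipton and Vishnoi [8] study squares of rational functions from the standpoint of computational complexity.

#### 1.2.2 Sums of squares from the AM/GM inequality

Hurwitz [11] showed that his forms are SOS, and Motzkin [14] found an AM/GM polynomial that is not. Reznick [20] characterized the SOS simplicial agiforms through *mediated sets*, and Iliman and de Wolff [12] extended this to circuit polynomials. Maximal mediated sets are studied in [9, 17], and minimal ones in [2]. The size of a mediated set bounds length from above only.

We borrow several ideas. Reznick's criterion supplies our SOS decompositions, and the last step of Proposition 5 adapts the "beads" of Powers and Reznick [17]. Lemma 8 uses Motzkin's argument. The rank of a coefficient matrix is a standard tool in algebraic complexity [16], as are binary counters and auxiliary variables for intermediate results.

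### 1.3 Notation and conventions

We write $\mathbb N=\{0,1,2,\dots\}$, $e_i$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. For a tuple of variables $w$ and an integer $D\ge1$, set
$$G_D(w)=1+\sum_i w_i^{2D}.$$
Let $S(x,y)$ be a polynomial in two groups of variables. Its *rank* is the least $r$ for which $S=\sum_{j=1}^rP_j(x)Q_j(y)$. This equals the rank of its coefficient matrix. In particular, the rank of $\sum_\alpha s_\alpha x^\alpha y^\alpha$ is its number of terms.

## 2 Background on AM/GM Polynomials and Sums of Squares

### 2.1 AGE, SAGE and circuit polynomials

An *AGE polynomial* is a nonnegative polynomial in which all terms but at most one are monomial squares. A *SAGE polynomial* is a finite sum of AGE polynomials; this agrees with the definition in [15] by the results of §5.2 there.

A *circuit polynomial* has positive coefficients on an affinely independent set of at least two even exponents, and one further term whose exponent is in the relative interior of their convex hull. If $V\subset\mathbb N^n$ is affinely independent and $b\in\mathbb N^n\cap\operatorname{conv}V$ has barycentric coordinates $\lambda_v$, then
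$$\sum_{v\in V}\lambda_vx^{2v}-x^{2b}\tag{1}$$
is nonnegative by the AM/GM inequality. Up to homogenization, it is a simplicial *agiform* in the sense of [20].

### 2.2 From squares to vectors

We write a decomposition into $r$ squares as $f=\|h\|^2$, where $h=\sum_p h[p]\,x^p$ and $h[p]\in\mathbb R^r$. By [18], $h[p]\neq0$ implies that $2p$ lies in the Newton polytope of $f$. In particular, $h$ has at most half the degree of $f$ in each variable. The coefficient of $x^z$ in $f$ is
$$f_z=\sum_{p+q=z}\langle h[p],h[q]\rangle,\tag{2}$$
with the sum taken over ordered pairs.

The following bounds come from the Gram matrix method of [6].

**Proposition 1.** *Let $f$ be SOS, with $m$ terms, $n$ variables, and degree at most $2d$, where $d\ge1$. Then*
$$\operatorname{len}f\le\binom{m+d-1}{d}\qquad\text{and}\qquad(\operatorname{len}f)^2\le2\binom{n+2d}{n}.$$
*If $f$ is a circuit polynomial, then also $\operatorname{len}f\le\binom{3d}{d}<7^d$.*

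*Proof.* In a shortest decomposition, the products $h_ih_j$ with $i\le j$ are linearly independent. Otherwise $h^\intercal Zh=0$ for some symmetric $Z\ne0$. For a suitable real $\epsilon$ the matrix $I+\epsilon Z$ is positive semidefinite and singular, and factoring it gives a shorter decomposition. This proves the second bound, and shows that the $h_i$ are linearly independent.

The Newton polytope has dimension at most $m-1$, so a projection onto at most $m-1$ coordinates is injective on it. Hence at most $\binom{m+d-1}{d}$ monomials occur in $h$, which proves the first bound.

In a circuit polynomial, every variable that occurs divides the inner term. At most $2d$ variables occur, so $h$ has at most $\binom{3d}{d}\le(27/4)^d$ monomials. ∎

### 2.3 Two sources of SOS decompositions

A finite set $M$ with $V\subset M\subset\mathbb N^n$ is *$V$-mediated* if each point of $M\setminus V$ is the midpoint of two distinct points of $M$. The next two lemmas are essentially due to Reznick [20] and Hurwitz [11], respectively. The appendix contains proofs.

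**Lemma 2.** *If $V$ is affinely independent and $b$ belongs to a $V$-mediated set, then $b\in\operatorname{conv}V$ and the polynomial (1) is SOS.*

**Lemma 3.** *Let $g(w)$ have degree at most $2D$. For all sufficiently large $C$:*

1. *$g+C\,G_D(w)$ is both SOS and SAGE;*
2. *if $g$ has no terms of degree less than two, then $g+C\sum_i(w_i^2+w_i^{2D})$ is SOS.*

## 3 An Exponential Lower Bound for Circuit Polynomials

We state the main theorem and its geometric ingredient, and then prove them in turn.

### 3.1 Summary of results

**Theorem 4.** *For each $k\ge1$ there are an affinely independent set $V\subset\mathbb N^n$ and a lattice point $b\notin V$ in the relative interior of $\operatorname{conv}V$ with the following properties.*

1. *The quantities $n$, $|V|$ and $\max_{v\in V}\|v\|_1$ are $O(k)$.*
2. *Every nonnegative polynomial $f=\sum_{v\in V}c_vx^{2v}-c\,x^{2b}$ with $c_v>0$ and $c>0$ is SOS and has $\operatorname{len}f\ge2^k$.*

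The construction takes time polynomial in $k$. The conclusion holds for the agiform (1), and also on an open set of coefficients. Together with Proposition 1, it shows that the largest length of an SOS circuit polynomial of degree at most $2d$ is $2^{\Theta(d)}$.

The idea is to make the equations (2) run a $k$-bit counter. At each of its $2^k$ states one inner product must be negative, while the corresponding inner products between different states must vanish. This is easy to arrange in a polytope described by inequalities. Such a polytope has exponentially many vertices, so we need to transfer the arrangement to a simplex.

Fix a positive integer $\kappa$. We call
$$R=\{(t,y)\in[0,3]\times[-3,3]^n:\ g_j^\intercal y\le a_j+a_j't\ \text{ for } j=1,\dots,N\}$$
*$\kappa$-local* if the data are integers satisfying $1\le\|g_j\|_1\le\kappa$ and $|a_j|,|a'_j|\le\kappa$, and each $y_i$ occurs in at most $\kappa$ of the $N$ inequalities. Thus $N\le\kappa n$. We call $t$ the *level* of $(t,y)$, and write $R_{\mathbb Z}$ for the set of lattice points of $R$.

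**Proposition 5.** *Let $R\subset\mathbb R^{1+n}$ be $\kappa$-local. There are a linearly independent set $V\subset\mathbb N^\nu$, with $\nu$, $|V|$ and $\max_{v\in V}\|v\|_1$ all $O_\kappa(n)$, and an injective affine map $\varphi$ sending $R_{\mathbb Z}$ into $\mathbb N^\nu\cap\operatorname{conv}V$, such that the following hold.*

1. *Let $w,w'\in R_{\mathbb Z}$ have levels summing to $2$ or $4$. If $p,q$ are lattice points of $\operatorname{conv}V$ with $p+q=\varphi(w)+\varphi(w')$, then $p,q\in\varphi(R_{\mathbb Z})$.*
2. *Some $V$-mediated set contains $\varphi(w)$ for every $w\in R_{\mathbb Z}$ of level $0$ or $3$.*

### 3.2 Proof of the exponential lower bound (Theorem 4)

**The counter.** Read $u\in\{0,1\}^k$ as a binary number with least significant bit $u_1$, and let $u^+$ be its successor modulo $2^k$. For $u,u'\in\{0,1\}^k$, put $\delta_i=u_i-u_i'$. Then $u'=u^+$ if and only if
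$$u_1+u_1'=1,\qquad\delta_i\le u_{i+1}+u_{i+1}'\le2-\delta_i,\qquad2|\delta_{i+1}|\le1+\delta_i\qquad(1\le i<k).\tag{3}$$
Indeed, (3) says that the first bit flips, and that bit $i+1$ flips exactly when bit $i$ changes from $1$ to $0$. Write (3) as a list of integer inequalities $g^\intercal u+g'^\intercal u'\le a$. Each has $\|g\|_1+\|g'\|_1\le6$ and $|a|\le2$.

**The polytope.** Let $R$ consist of the points $(t,\alpha,\beta)\in[0,3]\times[-3,3]^k\times[-3,3]^k$ that satisfy
$$t-3\le3\alpha_i\le2t,\qquad-t\le3\beta_i\le2(3-t),\qquad|\alpha_i+2\beta_i|\le2(3-t)\tag{4}$$
for all $i$, together with
$$g^\intercal\beta-2g'^\intercal\alpha\le2a+30t\tag{5}$$
for every inequality in the list. This polytope is $30$-local. The constraints (4) give $|\alpha_i|,|\beta_i|\le2$, so they imply (5) when $t\ge1$. By (4), the lattice points at levels $1$, $2$ and $3$ are therefore exactly
$$(1,0,u),\qquad(2,u,0),\qquad(3,2u,-u),\qquad u\in\{0,1\}^k.\tag{6}$$
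For $u,u'\in\{0,1\}^k$, the point $(0,-u',2u)$ satisfies (4), and (5) reduces to (3). Hence
$$(0,-u',2u)\in R\iff u'=u^+.\tag{7}$$

Take $V$ and $\varphi$ from Proposition 5, and define
$$o_u=\varphi(0,-u^+,2u),\quad p_u=\varphi(1,0,u),\quad r_u=\varphi(2,u,0),\quad q_u=\varphi(3,2u,-u).$$
Since $\varphi$ is affine,
$$2r_u=p_u+q_u,\qquad2p_u=o_u+r_{u^+}.\tag{8}$$
Set $b=r_0$. By (8), this point is not a vertex. Let $V'\subset V$ consist of the vertices at which its barycentric coordinate $\lambda_v$ is positive. We prove the theorem for $V'$ and $b$. The size bounds come from Proposition 5.

**Existence of a decomposition.** Adjoin all $p_u$ and $r_u$ to the mediated set of Proposition 5(2). By (8), the result is $V$-mediated. Lemma 2 shows that the agiform (1) is SOS.

Now let $f$ be as in the theorem. Because $V'$ is linearly independent, a positive rescaling of the variables makes $c_v=\lambda_v$ for all $v\in V'$. Nonnegativity at $\mathbf 1$ then gives $c\le1$. Thus $f$ is $c$ times the agiform plus monomial squares, and so is SOS.

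**The lower bound.** Let $f=\|h\|^2$ be any decomposition. All exponents of $h$ lie in $\operatorname{conv}V$. We apply (2) at $z=p_u+q_{u'}$ and at $z=2p_u$.

Each such $z$ is a sum of two distinct points of $\operatorname{conv}V$, so $z\notin2V$. By injectivity of $\varphi$, only $p_0+q_0$ equals $2b$. By Proposition 5(1), the pairs contributing to (2) can be enumerated inside $R_{\mathbb Z}$.

The point $p_u+q_{u'}$ corresponds to the sum $(4,2u',u-u')$. By (6), its only decomposition at levels $1$ and $3$ is the given one. A decomposition at levels $2$ and $2$ exists only if $u=u'$, and then both summands equal $(2,u,0)$. Therefore
$$\langle h[p_u],h[q_{u'}]\rangle=0\qquad(u\ne u'),\tag{9}$$
$$2\langle h[p_u],h[q_u]\rangle+\|h[r_u]\|^2=\begin{cases}-c&u=0,\\0&u\ne0.\end{cases}\tag{10}$$

The point $2p_u$ corresponds to the sum $(2,0,2u)$. At levels $1$ and $1$, both summands must equal $(1,0,u)$. At levels $0$ and $2$, the summands are $(0,-u',2u)$ and $(2,u',0)$ for some $u'\in\{0,1\}^k$, and (7) forces $u'=u^+$. Therefore
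$$\|h[p_u]\|^2+2\langle h[o_u],h[r_{u^+}]\rangle=0.\tag{11}$$

We claim that $\langle h[p_u],h[q_u]\rangle<0$ for every $u$. For $u=0$ this follows from (10). If it holds for $u$, then $h[p_u]\ne0$, so (11) gives $h[r_{u^+}]\ne0$, and (10) gives the claim for $u^+$. The counter visits every state, which proves the claim.

Together with (9), this shows that the $2^k\times2^k$ matrix with entries $\langle h[p_u],h[q_{u'}]\rangle$ is diagonal and nonsingular. The vectors $h[p_u]$ are thus linearly independent, and $h$ has at least $2^k$ components. ∎

### 3.3 Proof of the embedding result (Proposition 5)

We describe $R$ by homogeneous equations in nonnegative variables, and then weaken the equations to congruences. The congruences define a lattice in a simplex. Constants in $O(\cdot)$ depend only on $\kappa$.

**Standard form.** Put $K=7\kappa$ and $\ell=2+2n+2N$. For $w=(t,y)$, let $\xi(w)\in\mathbb R^\ell$ have coordinates
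$$\sigma=3-t,\quad\tau=t,\quad y_i^\pm=3\pm y_i,\quad z_j^+=3(a_j+a_j't-g_j^\intercal y),\quad z_j^-=3K-z_j^+.$$
For $w\in R$ these lie in $[0,3K]$ and satisfy
$$\begin{aligned}y_i^++y_i^-&=2(\sigma+\tau),\\ z_j^++z_j^-&=K(\sigma+\tau),\\ z_j^++3g_j^\intercal y^+&=(a_j+3g_j^\intercal\mathbf 1)(\sigma+\tau)+3a_j'\tau.\end{aligned}\tag{12}$$
Conversely, every solution of (12) in $\mathbb N^\ell$ with $\sigma+\tau=3$ equals $\xi(w)$ for the point $w=(\tau,\,y^+-3\cdot\mathbf 1)\in R_{\mathbb Z}$. Every solution of (12) has
$$\mathbf 1^\intercal\xi=s(\sigma+\tau),\qquad\text{where } s=1+2n+KN=O(n).\tag{13}$$

Only $O(1)$ different right-hand sides occur in (12). Order the equations that share a right-hand side, keep the first, and replace the others by consecutive differences. This gives an equivalent integer system $B\xi=0$ in which $\sigma$ and $\tau$ occur $O(1)$ times. The matrix $B$ has $O(n)$ rows, each of $1$-norm $O(1)$, and it has $O(1)$ nonzero entries in each column.

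**The simplex.** Choose a multiple $Q=O(1)$ of $6$ that exceeds $6K$ times the largest $1$-norm of a row of $B$. Set $D=3sQ$, and define the linear map
$$E(\xi)=\Big(\sigma\tfrac D6,\ \sigma\big(\tfrac D6-s\big),\ \tau\tfrac D6,\ \tau\big(\tfrac D6-s\big)\Big).$$
Its coefficients are nonnegative integers. By (13),
$$B\xi=0\quad\Longrightarrow\quad\mathbf 1^\intercal\xi+\mathbf 1^\intercal E(\xi)=(\sigma+\tau)D/3.\tag{14}$$
Let $\Omega$ be the set of $\omega=(\xi;\eta)\in\mathbb N^\ell\times\mathbb N^4$ satisfying
$$\mathbf 1^\intercal\omega=D,\qquad B\xi\equiv0\pmod Q,\qquad\eta\equiv E(\xi)\pmod D.$$

Multiply the congruences modulo $Q$ by $D/Q$, and reduce all coefficients into $\{0,\dots,D-1\}$. The congruences become $A\omega\equiv0\pmod D$, where $A$ has $O(n)$ rows and $O(1)$ nonzero entries per column. Define
$$\pi(\omega)=(\omega,\,A\omega/D),\qquad V=\{\pi(De_i):1\le i\le\ell+4\},\qquad\varphi(w)=\pi\big(\xi(w);E(\xi(w))\big).$$
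The vectors $\pi(De_i)=(De_i,Ae_i)$ are nonnegative, integral and linearly independent. Their $1$-norms are $O(D)=O(n)$. The lattice points of $\operatorname{conv}V$ are exactly the points of $\pi(\Omega)$, and by (14) they include $\varphi(R_{\mathbb Z})$. Since $\pi$ is linear and injective, we may check both assertions in $\Omega$.

**The first assertion.** Write $p=\pi(\xi;\eta)$. Since $q$ is nonnegative, we have
$$0\le\xi\le\xi(w)+\xi(w'),\qquad0\le\eta\le E\big(\xi(w)+\xi(w')\big).$$
The entries of $\xi$ are at most $6K$. Each entry of $B\xi$ is then smaller than $Q$ in absolute value, so $B\xi=0$.

By the hypothesis on levels, the $\sigma$- and $\tau$-coordinates of $\xi(w)+\xi(w')$ are at most $4$. Hence all entries of $\eta$ and of $E(\xi)$ lie in $[0,2D/3]$, and the congruence gives $\eta=E(\xi)$. Now (14) yields $\sigma+\tau=3$, so $p\in\varphi(R_{\mathbb Z})$. The same argument applies to $q$.

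**The second assertion.** Let $\Gamma$ be the set of points $(Q\gamma;0)$, where $\gamma\in\mathbb N^\ell$ has coordinate sum $3s$ and its $\sigma$- and $\tau$-coordinates are multiples of $3$. Since $6\mid Q$ and $D=3sQ$, we have $\Gamma\subset\Omega$.

Every point of $\Gamma$ that is not a vertex is a midpoint of two others. If two coordinates $i,j$ of $\gamma$ other than $\sigma,\tau$ are positive, use $\gamma\pm(e_i-e_j)$. Otherwise all coordinates of $\gamma$ are multiples of $3$, and we use $\gamma\pm3(e_i-e_j)$ for two positive coordinates $i,j$. Thus $\Gamma$ together with the vertices is mediated.

Let $w\in R_{\mathbb Z}$ have level $0$, and put $\xi=\xi(w)$. For $j=0,2,4,\dots,Q$, the point
$$\omega_j=(j\xi;\ 0,\ D-3sj,\ 0,\ 0)$$
lies in $\Omega$, because $E(j\xi)=(jD/2,\ jD/2-3sj,\ 0,\ 0)$ and $j$ is even. These points form an arithmetic progression from the vertex $\omega_0$ to the point $\omega_Q\in\Gamma$. Moreover,
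$$(\xi;E(\xi))=(\xi;\ D/2,\ D/2-3s,\ 0,\ 0)$$
is the midpoint of $\omega_2$ and the vertex $(0;D,0,0,0)$. Adjoining all these points therefore keeps the set mediated. Points of level $3$ are handled in the same way, using the last two coordinates of $\eta$. ∎

## 4 The Worst-Case Length of Sparse SAGE Polynomials

Allowing several AM/GM summands lets us approach the upper bounds of Proposition 1 throughout the range of parameters.

### 4.1 Summary of results

Let $\Lambda(m,d)$ be the largest length of a polynomial that is both SAGE and SOS and has at most $m$ terms and degree at most $2d$.

**Theorem 6.**

1. *For all $m,d\ge100$,*
$$\binom{m+d}{d}^{1/800}\le\Lambda(m,d)\le\binom{m+d}{d}.$$
2. *For fixed $d\ge8$ and $m\to\infty$, we have $\Lambda(m,d)=\Omega(m^{d-7})$ and $\Lambda(m,d)=O(m^d)$.*
3. *Fix $n\ge5$. For all large $d$ there is a polynomial in $n$ variables of degree at most $2d$ that is both SAGE and SOS, has $O_n(1)$ terms, and has length $\Omega_n(d^{n/2-2})$. Every SOS polynomial in $n$ variables of degree at most $2d$ has length $O_n(d^{n/2})$.*

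We first construct sparse SOS polynomials of large length, and then add monomial squares to make them SAGE. The simplest instance shows the mechanism.

**Example 7.** For $N\ge2$, let $S=\sum_{j=0}^{N-1}(xy)^j$ and
$$F=N(1+x^{2N-2})z^2+N(1+y^{2N-2})+2zS.$$
Subtracting $\sum_{j=0}^{N-1}(zx^j+y^j)^2$ leaves $z^2g(x)+g(y)$, where $g$ is a nonnegative univariate polynomial. Hence $\operatorname{len}F\le N+4$.

Conversely, any decomposition has the form $F=\|zP+Q\|^2$, with $P,Q$ independent of $z$. Since $\|P\|^2$ depends only on $x$, so does $P$. Likewise $Q$ depends only on $y$. The coefficient of $z$ gives $\langle P(x),Q(y)\rangle=S$, and therefore $\operatorname{len}F\ge\operatorname{rank}S=N$.

The polynomial $(1-xy)^2F$ has only 16 terms, because $(1-xy)S=1-(xy)^N$. In any decomposition of it, each $h_j$ vanishes under the substitution $y=1/x$, and so is divisible by $1-xy$. Its length thus equals that of $F$.

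### 4.2 From "SOS" to "SOS and SAGE"

**Lemma 8.** *Let $F(w)$ be SOS, with $m$ terms, $n$ variables, and degree at most $2D$. For large $C$, the polynomial*
$$f=s^2t^2F(w)+C(1+s^4t^2+s^2t^4)\,G_D(w)$$
*in the variables $(s,t,w)$ is SOS and SAGE, and $\operatorname{len}f\ge\operatorname{len}F$. It has at most $m+3(n+1)$ terms and degree at most $2D+6$.*

*Proof.* The counts and the SOS property are immediate. Write
$$f=s^2t^2(F+3C\,G_D)+C(1+s^4t^2+s^2t^4-3s^2t^2)\,G_D.$$
The first summand is SAGE by Lemma 3. The second is a sum of products of monomial squares with Motzkin's AGE polynomial.

If $f=\|h\|^2$, the $(s,t)$-exponents of $h$ lie in the triangle with vertices $(0,0)$, $(2,1)$, $(1,2)$. Its only other lattice point is $(1,1)$, and the only way to obtain $(2,2)$ as a sum of two of these four points is $(1,1)+(1,1)$. So $F$ is the squared norm of the coefficient of $st$ in $h$. ∎

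Applied to Example 7, the lemma gives SAGE and SOS polynomials with 28 terms, five variables, and unbounded length.

### 4.3 From rank to length

The next lemma lets us specify $S$ through auxiliary variables, so that its terms need not appear in the polynomial.

**Lemma 9.** *Let $x,y,u$ be groups of variables, and let $\mu$ be either $1$ or one of the variables in $u$. Suppose $S\in\mathbb R[x,y]$ and $T,W,K_j,L_j\in\mathbb R[x,y,u]$ satisfy the following conditions.*

1. *$T-\mu S=\sum_jK_jL_j$, and $W-\sum_jL_j^2$ is SOS.*
2. *The projection of the real set $\{W=0,\ \mu\ne0\}$ to the $(x,y)$-space has nonempty interior.*

*Let $D\ge1$ bound $\deg_xS$, $\deg_yS$ and every $\deg K_j$. Then for large $C$,*
$$F=C\,G_D(x,y,u)+Cz_1^2\mu^2G_D(x)+Cz_2^2G_D(y)+z_1^2z_2^2W+2z_1z_2T$$
*is SOS and has $\operatorname{len}F\ge\operatorname{rank}S$.*

*Proof.* Write $S=\sum_\alpha x^\alpha S_\alpha(y)$, with each $S_\alpha\ne0$. Subtract
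$$\sum_j(K_j+z_1z_2L_j)^2+\sum_\alpha(z_1\mu x^\alpha+z_2S_\alpha)^2$$
from $F$. The terms in $z_1z_2$ cancel, and what remains is
$$\Big[CG_D(x,y,u)-\sum_jK_j^2\Big]+z_1^2\mu^2\Big[CG_D(x)-\sum_\alpha x^{2\alpha}\Big]+z_2^2\Big[CG_D(y)-\sum_\alpha S_\alpha^2\Big]+z_1^2z_2^2\Big[W-\sum_jL_j^2\Big].$$
The first three brackets are SOS by Lemma 3, and the last is SOS by hypothesis.

Any decomposition has the form $F=\|H_0+z_1P+z_2Q+z_1z_2H_1\|^2$, where $H_0,P,Q,H_1$ do not involve $z_1,z_2$. Comparing coefficients gives
$$\|P\|^2=C\mu^2G_D(x),\quad\|Q\|^2=CG_D(y),\quad\|H_1\|^2=W,\quad\langle H_0,H_1\rangle+\langle P,Q\rangle=T.$$
The first two identities force $P=\mu\tilde P(x)$ and $Q=Q(y)$. At a real zero of $W$, the map $H_1$ and all $L_j$ vanish, so the last identity becomes $\mu\langle\tilde P,Q\rangle=\mu S$. By the second condition, $\langle\tilde P(x),Q(y)\rangle=S(x,y)$ on an open set, and hence identically. The number of squares is therefore at least $\operatorname{rank}S$. ∎

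### 4.4 Proof of the worst-case bounds (Theorem 6)

All upper bounds follow from Proposition 1.

**Part 1.** We construct two families, each indexed by $k\ge1$ and $N\ge2$ and each of length at least $N^k$.

The first family has few terms. Take variables $x_i,y_i$ and auxiliary variables $u_i,v_i$ for $1\le i\le k$. Put $t_i=x_iy_i$ and $u_0=v_0=1$, and define
$$L_i=u_i-(1-t_i^N)u_{i-1},\qquad L_i'=v_i-(1-t_i)v_{i-1},\qquad S=\prod_{i=1}^k\sum_{j=0}^{N-1}t_i^j.\tag{15}$$
Since $S\prod_i(1-t_i)=\prod_i(1-t_i^N)$, telescoping gives
$$u_k-v_kS=\sum_iL_i\prod_{j>i}(1-t_j^N)-S\sum_iL_i'\prod_{j>i}(1-t_j).$$
Apply Lemma 9 with $T=u_k$, $\mu=v_k$, $W=\sum_i(L_i^2+L_i'^2)$ and $D=2kN$. The relevant projection is the open set on which all $t_i\ne1$, and $\operatorname{rank}S=N^k$. The resulting polynomial has $4k+2$ variables, at most $18k+4$ terms, and degree at most $4kN+6$. After Lemma 8 we have
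$$\text{at most }30k+13\text{ terms and degree at most }4kN+12.\tag{16}$$

The second family has low degree. Take variables $x_{ij},y_{ij},u_{ij}$ for $1\le i\le k$ and $1\le j\le N$. Put $u_{i0}=0$, $u_{0N}=1$ and $s_i=\sum_jx_{ij}y_{ij}$, and define
$$L_{ij}=u_{ij}-u_{i,j-1}-u_{i-1,N}\,x_{ij}y_{ij},\qquad S=\prod_{i=1}^ks_i.$$
Then $u_{kN}-S=\sum_{i,j}L_{ij}\prod_{l>i}s_l$ and $\operatorname{rank}S=N^k$. Apply Lemma 9 with $T=u_{kN}$, $\mu=1$, $W=\sum L_{ij}^2$ and $D=2k$. Here the projection is the whole space. The resulting polynomial has $3kN+2$ variables, at most $11kN+4$ terms, and degree at most $4k+6$. After Lemma 8 we have
$$\text{at most }20kN+13\text{ terms and degree at most }4k+12.\tag{17}$$

Given $m,d\ge100$, set $a=\min(m,d)$, $\rho=\max(m,d)/a$, $k=\lfloor a/100\rfloor$ and $N=\lfloor2\rho\rfloor$. Use (16) if $m\le d$, and (17) otherwise. In either case the polynomial has at most $m$ terms and degree at most $2d$. Since $k\ge a/200$ and $2e\rho\le e(N+1)\le N^4$, we obtain
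$$\binom{m+d}{d}\le(2e\rho)^a\le N^{800k}\le\Lambda(m,d)^{800}.$$

**Part 2.** Let $k$ be the odd member of $\{d-7,d-6\}$. Take variables $x_j,y_j$ and auxiliary variables $u_j,v_j$ for $1\le j\le N$, and one more auxiliary variable $w$. With $u_0=v_0=0$, define
$$E_j=u_j-u_{j-1}-x_jy_j,\qquad M_j=v_j-v_{j-1}-x_j^2,\qquad M_0=1-v_N-w^2.$$
Their sums are
$$E=\sum_{j=1}^NE_j=u_N-x^\intercal y,\qquad M=\sum_{j=0}^NM_j=1-w^2-\|x\|^2.$$
Set $S=(x^\intercal y)^k$, $T=u_N^k$ and $\mu=1$. For $\alpha\in\mathbb N^N$ with $|\alpha|<k$, let $c_\alpha=|\alpha|!/\alpha!$ and
$$L_\alpha=\sqrt{c_\alpha}\,E\,x^\alpha,\qquad K_\alpha=\sqrt{c_\alpha}\,u_N^{k-1-|\alpha|}y^\alpha.$$
Then $T-S=\sum_\alpha K_\alpha L_\alpha$ and $\sum_\alpha L_\alpha^2=E^2\sum_{i=0}^{k-1}\|x\|^{2i}$.

Put $g=E^2\sum_{i=0}^{k-1}(1-M)^i$. Because $1-M=w^2+\|x\|^2$, the difference $g-\sum_\alpha L_\alpha^2$ is SOS. As a polynomial in the formal variables $E_j,M_j$, all terms of $g$ have degree between $2$ and the even number $k+1$. By Lemma 3(2), $W-g$ is SOS for
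$$W=C'\sum_{j=1}^N\big(E_j^2+E_j^{k+1}\big)+C'\sum_{j=0}^N\big(M_j^2+M_j^{k+1}\big)$$
and large $C'$. The real zeros of $W$ project onto $\{(x,y):\|x\|\le1\}$.

Lemma 9 with $D=k$ now gives a polynomial with $O(k^2N)$ terms and degree at most $2k+6$. After Lemma 8, the number of terms is still $O(k^2N)$ and the degree is at most $2k+12\le2d$. The length is at least
$$\operatorname{rank}S=\binom{N+k-1}{k}\ge N^k/k!.$$
Taking $N$ proportional to $m$ proves the claim.

**Part 3.** Let $k=\lfloor(n-3)/2\rfloor\ge n/2-2$, take $S$ from (15), and set
$$F=Cz^2G_{kN}(x)+C\,G_{kN}(y)+2zS.$$
Subtracting the squares $(zx^\alpha+y^\alpha)^2$ for $\alpha\in\{0,\dots,N-1\}^k$ and applying Lemma 3 shows that $F$ is SOS for large $C$. As in Example 7, any decomposition is $\|zP(x)+Q(y)\|^2$ with $\langle P,Q\rangle=S$. Hence $\operatorname{len}F\ge N^k$.

Let $U=\prod_i(1-x_iy_i)$. In any decomposition of $U^2F$, each $h_j$ is divisible by every factor $1-x_iy_i$, so $\operatorname{len}(U^2F)=\operatorname{len}F$. The polynomial $U^2F$ has $2k+1$ variables, at most $2(k+1)3^k+4^k$ terms, and degree $O_k(N)$. Lemma 8 adds two variables, for a total of at most $n$. Taking $N$ proportional to $d$ completes the proof. ∎

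## 5 Towards Degree-Independent Bounds for Circuit Polynomials

We close by marking two limits of our results.

### 5.1 The effect of denominators

The agiforms of Theorem 4 have short decompositions once rational functions are allowed.

**Proposition 10.** *An agiform (1) with $\ell\ge2$ positive terms is a sum of at most $\ell^3$ squares of rational functions.*

*Proof.* A univariate polynomial that is nonnegative on $[0,\infty)$ has the form $P(t)^2+tQ(t)^2$, by the classical Markov–Lukács theorem. After homogenizing, a binary form $\Phi(a,t)$ that is nonnegative on $\mathbb R_+^2$ equals $P^2+atQ^2$ or $aP^2+tQ^2$. So if $a$ is a sum of $j$ squares and $t$ is a square, then $\Phi(a,t)$ is a sum of $j+1$ squares.

Write the positive weights as $\nu_i/D$ with integers $\nu_i$ and $D$. Put $t_i=x^{2v_i}$, $N_j=\sum_{i\le j}\nu_i$, $A_j=\sum_{i\le j}\nu_it_i/N_j$ and $g=x^{2b}$. The agiform is $f=A_\ell-g$, and
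$$A_\ell^D-g^D=\sum_{j=2}^\ell\Big(A_j^{N_j}-A_{j-1}^{N_{j-1}}t_j^{\nu_j}\Big)\prod_{i>j}t_i^{\nu_i}.$$
The $j$th bracket is a binary form in $(A_{j-1},t_j)$ that is nonnegative on $\mathbb R_+^2$ by AM/GM. It is therefore a sum of $j$ squares. Likewise $\Psi=\sum_{i=0}^{D-1}A_\ell^ig^{D-1-i}$ is a sum of $\ell+1$ squares. Thus $f=(A_\ell^D-g^D)\Psi/\Psi^2$ is a sum of at most $(\ell+1)\sum_{j=2}^\ell j\le\ell^3$ squares of rational functions. ∎

### 5.2 An open question

Length is unbounded on SAGE polynomials with a fixed number of terms, but we have not proved this for a single circuit.

**Question 11.** Is the length of an SOS circuit polynomial bounded by a function of its number of terms alone?

By Theorem 4, such a function would have to grow at least exponentially.

## 6 Appendix

### 6.1 Proof of Lemma 2

Let $M$ be a $V$-mediated set containing $b$. For each $p\in M\setminus V$, fix distinct $p',p''\in M$ with midpoint $p$. Start a random walk at $b$ that moves from $p$ to $p'$ or $p''$ with equal probability and stops on reaching $V$.

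Each step increases the expected squared norm by at least one. As $M$ is finite, the expected number of steps is finite. The walk preserves its mean, so it stops at $v$ with probability $\lambda_v$, the barycentric coordinate of $b$. If $n_p$ is the expected number of visits to $p$, telescoping gives
$$\sum_{v\in V}\lambda_vx^{2v}-x^{2b}=\sum_{p\in M\setminus V}n_p\Big(\frac{x^{2p'}+x^{2p''}}2-x^{2p}\Big)=\sum_{p\in M\setminus V}\frac{n_p}2\big(x^{p'}-x^{p''}\big)^2.\qquad∎$$

### 6.2 Proof of Lemma 3

We begin with part 2. Put $H=\sum_i(w_i^2+w_i^{2D})$, and call $g$ *dominated* if $CH+g$ and $CH-g$ are SOS for all large $C$. The dominated polynomials form a vector space.

For $1\le j\le D$, the univariate polynomial $w_i^2+w_i^{2D}-w_i^{2j}$ is nonnegative and hence SOS. So $w_i^{2j}$ is dominated. If $|\beta|=j$, then $\sum_i\beta_iw_i^{2j}-jw^{2\beta}$ is SOS by Hurwitz's theorem [11], so $w^{2\beta}$ is dominated. Any $\alpha$ with $2\le|\alpha|\le2D$ can be written as $\beta+\gamma$ with $1\le|\beta|,|\gamma|\le D$. Since $w^{2\beta}+w^{2\gamma}\pm2w^\alpha$ is a square, $w^\alpha$ is dominated. This proves part 2.

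The SOS claim in part 1 follows from the same argument with $H=G_D$. One uses $1+w_i^{2D}-w_i^{2j}\ge0$ and allows $\beta$ or $\gamma$ to be zero.

Finally, $|w^\alpha|\le G_D(w)$ whenever $|\alpha|\le2D$, so $G_D\pm w^\alpha$ is an AGE polynomial. Thus $g+CG_D$ is SAGE once $C$ is at least the sum of the absolute values of the coefficients of $g$. ∎
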